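# Choosing Treatments with Prior Studies: The Exact Price of Unknown External Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what prior studies of unknown external validity are worth to an experimenter who must choose the best of $K$ treatments. Model averaging with a diffuse source leaves the exponential rate of a wrong choice unchanged. We use the sources in the design instead. Each treatment receives extra observations according to its reciprocal rank in each source, and all comparisons use new outcomes only. Every valid source then adds its full precision to the error exponent, although its validity is never tested. For every $K$ and any number of sources, we find exactly the smallest asymptotic expected sample size that delivers this guarantee. A valid $K$-arm study is worth at least $K-3.1$ arms of new data, and an arbitrary invalid one costs at most $\log K+3.8$ arms. An oracle that knows which studies are unbiased gains at most $K$ arms from each. We also give finite-sample guarantees under a hard cap on the sample size, for both the error probability and the welfare loss.

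## 1 Introduction

An organization that tests several versions of a program usually intends to adopt one of them. Earlier trials of those versions may exist, but they come from other places or years and may favor the wrong one. How many new observations can such a trial replace when nobody can vouch for it?

Finan and Pouzo (2026) study borrowing in a regime where prior precisions grow with the new experiment. Their model averaging estimator improves on the sample mean when some source's mean equals the truth. When all sources are biased, a diffuse source restores the usual rate. They motivate these results by policy decisions and leave the assignment rule unspecified. We show that the gain in estimation does not carry over to the decision. In a randomized trial, choosing by their estimator has the same error exponent as ignoring the sources.

This paper shows that nearly the full value of the sources can be recovered through the assignment rule. Let $\Delta$ be the margin between the two best treatments. Let the experiment have $nT$ observations, and let source $s$ have $n\nu_s$ observations per treatment. Without sources, the best guarantee on the error exponent that is proportional to $\Delta^2$ is $T\Delta^2/(2u_K)$, for an explicit constant $u_K=K+\log K+O(1)$. A single design replaces $T$ in this expression by
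$$
T+(K-3.1)\sum_{s\text{ valid}}\nu_s-(\log K+3.8)\sum_{s\text{ not valid}}\nu_s ,
$$
whichever sources turn out to be valid. An oracle that is told which sources are unbiased cannot exceed $T+K\sum_{s\text{ unbiased}}\nu_s$. A valid source need not be unbiased. Its population only has to favor the best treatment by a margin of at least $\Delta$, and smaller margins earn partial credit.

The mechanism rests on ranks. For a valid study to place the best treatment in position $r$, its sampling errors must undergo a large deviation with exponent at least $\nu_s(1-1/r)\Delta^2/2$. Suppose the new experiment protects the treatment in position $r$ with additional precision $\nu_s/r$. The two contributions then add to $\nu_s\Delta^2/2$ for every $r$. This protection costs about $\nu_s\sum_r1/r$, whereas repeating the study costs $K\nu_s$. A misleading source wastes these extra observations, but it cannot bias a comparison.

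Our main theorem shows that this use of ranks is exactly optimal. It gives the smallest budget for each combination of a worst-case guarantee and a guarantee under valid sources. The lower bound covers all sequential designs, including those that use the numerical reports. This exact result concerns expected sample size. Two extensions impose a hard cap and hold in finite samples.

**Related literature.** Guarantees stated in terms of the margin go back to Bechhofer (1954), and Kasy and Sautmann (2021) study adaptive experiments for policy choice. For biased historical data, Cheung and Lyu (2024) and Yang, Tan and Cheung (2025) prove impossibility results, for cumulative regret and for fixed-confidence stopping respectively. They then obtain gains by assuming a known bound on the bias. We study a different criterion and need no such bound.

The closest work is *What Does It Cost to Trust a Prediction?* (arXiv:2612.46213). It takes a predicted ranking as given and derives fixed-budget exponents that depend on where the ranking places the best arm. Here the rankings are statistics of several noisy studies, and the benchmark is an oracle that pools their data. To our knowledge, both the near-equivalence of reciprocal ranks with pooling and the exact budget are new.

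Several tools are borrowed. The factor $1-1/r$ appears in the analysis of elimination designs by Imbens, Qin and Wager (2025), who show that adaptivity dominates equal allocation when $K\ge3$. Our lower bound uses the change of measure of Kaufmann, Cappé and Garivier (2016), in the manner of Komiyama, Tsuchiya and Honda (2022), with geometrically separated means as in Goldberger (2026). A rarely used extra stage appears in Lalitha and Javidi (2016). The two extensions adapt successive rejects (Audibert, Bubeck and Munos, 2010) and screening followed by resampling (Hassidim, Kupfer and Singer, 2020). Sums of reciprocal ranks are a known heuristic in information retrieval (Cormack, Clarke and Büttcher, 2009).

**Roadmap.** Section 2 gives the model and Section 3 the main theorems. Section 4 evaluates the budgets numerically, Section 5 contains the extensions, and Section 6 discusses what remains open. Proofs are in the Supplemental Material.

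## 2 Setup

**The experiment.** The treatments are $\mathbb D=\{0,\dots,M\}$, and $K=M+1\ge2$. Treatment $d$ has mean outcome $\theta(d)$. Except in Section 5.2, there is a unique best treatment $d^*$, with margin
$$
\Delta=\theta(d^*)-\max_{d\ne d^*}\theta(d)>0 .
$$
We suppress covariates, since the designs can be run separately in each covariate cell.

**Prior sources of information.** Each source $s\in\mathcal S=\{1,\dots,L\}$ reports a vector $\zeta^s\in\mathbb R^K$ and claims precision $n\nu_s$ per treatment, where $\nu_s>0$. Write $\nu(\mathcal U)=\sum_{s\in\mathcal U}\nu_s$ and $\nu=\nu(\mathcal S)$. Let $r^s(d)\in\{1,\dots,K\}$ be the rank of $d$ in $\zeta^s$. Rank one is the largest entry, and all ties are broken by label.

**Designs.** A design sees the reports, assigns treatments sequentially, stops after an almost surely finite number $\tau_n$ of units, and chooses a treatment $\hat d$. It may randomize. The number of units assigned to $d$ is $N_n(d)$.

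We write $H_k=\sum_{i\le k}1/i$ and $\rho(x)=\sqrt{2\log K/(nx)}$.

## 3 Theoretical Results

A variable $\xi$ has *variance proxy* $v$ if $\mathbb Ee^{t\xi}\le e^{vt^2/2}$ for all real $t$.

**Assumption 3.1.** The outcomes of treatment $d$ are read in order from an IID sequence $(Y_i(d))_i$, and $Y_i(d)-\theta(d)$ has variance proxy $1$. These sequences are independent of each other and of the reports.

**Assumption 3.2.** There is an unknown, possibly empty, set $\mathcal G\subseteq\mathcal S$ of *genuine studies*. Each $s\in\mathcal G$ has population means $\mu^s\in\mathbb R^K$. The errors $\zeta^s(d)-\mu^s(d)$ are independent across $s\in\mathcal G$ and $d\in\mathbb D$, with variance proxy $1/(n\nu_s)$.

Nothing ties $\mu^s$ to $\theta$. Sources outside $\mathcal G$ may report anything, even after seeing the other reports. Bounded outcomes, including binary ones, satisfy Assumption 3.1 after rescaling.

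An *environment* specifies the laws of the outcomes and, for each $n$, of the reports. It is *Gaussian* if the outcomes and genuine reports are normal, with variances equal to the stated proxies, and all other reports are zero.

### 3.1 Asymptotic Framework

As in Finan and Pouzo (2026), the sources grow with the experiment: $n\to\infty$ while $\theta$, $\mu^s$ and $\nu_s$ stay fixed. A design, now a sequence indexed by $n$, has *budget* $T$ if $\limsup_n\mathbb E[\tau_n]/n\le T$ in every environment. Its *error exponent* in an environment is
$$
\mathcal E=\liminf_{n\to\infty}-\frac1n\log\mathbb P(\hat d\ne d^*).
$$

The equal-allocation trial assigns $\lceil nT/K\rceil$ units to each treatment and chooses the largest sample mean. In Gaussian environments its exponent is $T\Delta^2/(4K)$. Model averaging does not improve on this.

**Proposition 3.1.** *In the equal-allocation trial, choose the treatment with the largest Finan–Pouzo estimate, computed from $\mathcal S$ and one diffuse source with fixed mean and precision. Then $\mathcal E=T\Delta^2/(4K)$ in every Gaussian environment.*

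*Proof.* See Appendix C.1.

### 3.2 Ranks and External Validity

For a genuine study, define
$$
\Delta_s=\Big(\mu^s(d^*)-\max_{d\ne d^*}\mu^s(d)\Big)_+ .
$$
This is the margin by which the study's population favors the treatment that is best in the target population. A source is *valid* if it is genuine and $\Delta_s\ge\Delta$. Every unbiased study, meaning one with $\mu^s=\theta$, is valid.

For $a>0$ and $b\le a$, a design has the **$(a,b)$ guarantee** if, in every environment,
$$
\mathcal E\ \ge\ \frac12\max\Big\{a\Delta^2,\ \ b\Delta^2+\sum_{s\in\mathcal G}\nu_s\min(\Delta,\Delta_s)^2\Big\}.\tag{3.1}
$$
The first term holds whatever the sources report. When $b=a$, each valid source adds its entire precision to that floor. Lower values of $b$, which may be negative, ask for less borrowing.

The next result explains why (3.1) is cheap to obtain. Inside an exponential moment, the reciprocal rank of the best treatment behaves as if it were one. Put $\tilde\Delta_s=(\Delta_s-2\rho(\nu_s))_+$.

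**Proposition 3.2.** *For every $s\in\mathcal G$, every $n$ and every $t\ge0$,*
$$
\mathbb E\exp\Big\{-\frac{n\nu_st^2}{2\,r^s(d^*)}\Big\}\le3\exp\Big\{-\frac{n\nu_s}{2}\min(t,\tilde\Delta_s)^2\Big\}.
$$

*Proof.* See Appendix C.2.

Define the *protection level* of treatment $d$ by
$$
\pi(d)=\max\Big\{a,\ b+\sum_{s\in\mathcal S}\frac{\nu_s}{r^s(d)}\Big\}.
$$
By Proposition 3.2, it suffices that the error probability given the reports be about $\exp\{-n\pi(d^*)\Delta^2/2\}$.

### 3.3 Sample Sizes for Treatment Choice

Let $F(W,p)=W^2/(W-p)$. For a sequence $p_1\ge\dots\ge p_K>0$, define
$$
B_0=2p_1,\qquad B_r=F(B_{r-1},p_r)\quad(r=1,\dots,M),\qquad B(p)=B_M.\tag{3.2}
$$
In particular $B_1=4p_1$. Set
$$
T^*(a,b)=B(p)\qquad\text{for}\qquad p_r=\max\{a,\ b+\nu/r\}.\tag{3.3}
$$

**The allocation.** Take $p$ from (3.3) and an ordering $\sigma_0,\dots,\sigma_M$ of the treatments. For each source, let $W^s_0=2p_1$ and $W^s_k=F(W^s_{k-1},p_{r^s(\sigma_k)})$. Average these over the sources:
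$$
W_k=\sum_s\frac{\nu_s}{\nu}W_k^s,\qquad w(\sigma_0)=W_0,\qquad w(\sigma_k)=W_k-W_{k-1}.\tag{3.4}
$$

**The reciprocal-rank design.** Each stage uses new units.

1. Assign $\lceil\sqrt n\rceil$ units to each treatment. Let $\sigma_0,\dots,\sigma_M$ order the treatments by decreasing sample mean.
2. Assign $\lceil nw(d)\rceil$ units to each $d$, and let $X(d)$ be their mean. Stop and choose $\sigma_0$ if
$$
X(\sigma_k)-\sum_{i<k}\frac{w(\sigma_i)}{W_{k-1}}X(\sigma_i)\le n^{-1/8}\qquad\text{for all }k=1,\dots,M.\tag{3.5}
$$
3. Otherwise, assign $\lceil2np_1\rceil$ units to each treatment and choose the largest mean from this stage.

**Theorem 1.** *Let $K\ge2$, $L\ge1$, $a>0$ and $b\le a$.*

1. *The reciprocal-rank design has the $(a,b)$ guarantee and budget $T^*(a,b)$. Moreover, $\tau_n\le nT^*(a,b)+K(\sqrt n+2)$ with probability tending to one, uniformly over environments.*
2. *No design with the $(a,b)$ guarantee has a smaller budget. This remains true if the guarantee and the budget are required only in Gaussian environments.*

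*Proof.* See Appendix C.3.

The theorem yields an exchange rate between old and new observations. Let $u_K=B(1,\dots,1)$, so that $u_2=4$ and $u_{K+1}=u_K^2/(u_K-1)$.

**Theorem 2.**

1. *If $T>(\log K+3.8)\nu$, there is a design with budget $T$ such that in every environment, with $\mathcal U$ its set of valid sources,*
$$
\mathcal E\ge\frac{\Delta^2}{2u_K}\Big[T+(K-3.1)\,\nu(\mathcal U)-(\log K+3.8)\,\nu(\mathcal S\setminus\mathcal U)\Big].
$$
2. *Fix $\mathcal U\subseteq\mathcal S$. Consider only Gaussian environments with $\mathcal G=\mathcal U$ and $\mu^s=\theta$ for all $s\in\mathcal U$. Every design with budget $T$ in these environments, even one that knows $\mathcal U$, satisfies*
$$
\inf_\theta\frac{\mathcal E}{\Delta^2}\le\frac{T+K\nu(\mathcal U)}{2u_K}.
$$
3. *For every $a>0$,*
$$
Ka+(a+\nu)(\log K-0.1)\le T^*(a,a)\le Ka+(a+\nu)(\log K+3.8).
$$

*Proof.* See Appendix C.4.

**Remarks.** When all sources are unbiased, not knowing this costs at most $3.1$ arms of the prior studies, however many arms they have. With two treatments, by contrast, $T^*=4\max\{a,b+\nu\}$ and the sources save nothing.

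To compare with the equal-allocation trial in Gaussian environments, take $a=b=T/(2K)$. By Lemma B.2, this fits within budget $T$ whenever
$$
(\log K+3.8)\,\nu\le T\Big(1-\frac{u_K}{2K}\Big).
$$
The right side is positive for $K\ge3$ and tends to $T/2$ as $K$ grows. The design's exponent is then never below that of the trial. If a nonempty set $\mathcal U$ of sources is unbiased, it also exceeds $(T/K+\nu(\mathcal U))\Delta^2/4$, the exponent of the trial pooled with exactly those sources.

Adaptivity is essential. In a single wave, the $(a,a)$ guarantee requires more than $K(a+\nu)$, which amounts to repeating the prior studies in full.

**Proposition 3.3.** *If a design fixes its sample sizes from the reports alone and has the $(a,b)$ guarantee, its budget is at least $(1+\sqrt{K-1})^2\max\{a,b+\nu\}$.*

*Proof.* See Appendix C.5.

## 4 Numerical Illustration

The table lists budgets for the exponent $5\Delta^2/2$ when the sources are unbiased and $\nu=4$. The entries are computed from the formulas above. The first two designs ignore the sources and always attain this exponent. The reciprocal-rank design uses $a=b=1$, so it retains $\Delta^2/2$ if every source is invalid.

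| $K$ | Equal allocation, $10K$ | Best without sources, $5u_K$ | Reciprocal ranks, $T^*(1,1)$ | Oracle lower bound, $5u_K-4K$ |
|---|---|---|---|---|
| 2 | 20 | 20.0 | 20.0 | 12.0 |
| 3 | 30 | 26.7 | 23.5 | 14.7 |
| 5 | 50 | 38.7 | 28.3 | 18.7 |
| 10 | 100 | 66.6 | 36.7 | 26.6 |
| 20 | 200 | 119.6 | 50.0 | 39.6 |

The saving from the sources grows linearly in $K$, while the distance to the oracle stays bounded.

## 5 Extensions

The design in Section 3 occasionally overruns its budget, and its guarantee is asymptotic. The two designs below have hard caps and guarantees for every $n$.

### 5.1 A hard cap on the sample size

Take $b=a$, so that $\pi(d)=a+g(d)$ with $g(d)=\sum_s\nu_s/r^s(d)$. Order the treatments once by decreasing $g$. For $k\ge2$, put
$$
j_k=\lfloor k^{3/4}\rfloor,\quad e_k=k-j_k+1,\quad\beta_k=\frac{\nu H_{j_k}}{j_k},\quad\lambda_k=\frac a{e_k-1}+\frac{\beta_k}{\sqrt{e_k}-1}.
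$$

The design runs rounds $k=K,K-1,\dots,2$, with $k$ treatments remaining in round $k$. The first $j_k-1$ treatments in the order sit out that round. Each of the other $e_k$ is brought to $\lceil n(\pi(d)+\lambda_k)\rceil$ cumulative observations, and the one with the lowest sample mean is eliminated. The last survivor is chosen.

**Theorem 3.** *For a universal constant $C$, this design never uses more than $K+n[Ka+(a+\nu)(\log K+C)]$ units. With $\tilde\Delta=(\Delta-2\rho(a))_+$, for every $n$ and every environment,*
$$
\mathbb P(\hat d\ne d^*)\le3^{|\mathcal G|+1}K\exp\Big\{-\frac n2\Big[a\tilde\Delta^2+\sum_{s\in\mathcal G}\nu_s\min(\tilde\Delta,\tilde\Delta_s)^2\Big]\Big\}.
$$

*Proof.* See Appendix C.6.

By Theorems 1 and 2, both $Ka$ and $(a+\nu)\log K$ are therefore sharp under a hard cap.

### 5.2 Welfare loss in two waves

When the leading treatments are nearly tied, the relevant criterion is the welfare loss $\max_d\theta(d)-\theta(\hat d)$. We now drop the assumption of a positive margin. Fix $a>0$, and let $\kappa=1+\nu/a$ and $\ell=\lceil K^{1/3}\rceil$.

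The first wave assigns $\lceil nw(d)\rceil$ units to $d$, where
$$
w(d)=a+\sum_s\nu_s\min\{1,\kappa/r^s(d)\}.
$$
The $\ell$ treatments with the largest sample means form a shortlist. The second wave assigns $\lceil na\ell\rceil$ new units to each of them, and the largest second-wave mean is chosen. In total the design uses at most $K+\ell+n[a(K+\ell^2)+\kappa\nu H_K]$ units.

**Theorem 4.** *Let $\mathcal U$ be any set of genuine studies for which $\mu^s-\theta$ is a constant vector. Put $V=1/(a+\nu(\mathcal U))+3/(a\ell)$. For every $\theta$, $n$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$
\max_d\theta(d)-\theta(\hat d)\le\sqrt{\frac{2V}{n}\log\frac{3^{|\mathcal U|+2}}{\delta}}+\big(4+\sqrt{|\mathcal U|}\big)\rho(a).
$$

*Proof.* See Appendix C.7.

**PAC interpretation.** Fix $a$ and $\nu$ and let $K$ be large. The design collects about $na$ observations per treatment, yet the coefficient of $\log(1/\delta)$ corresponds to $n(a+\nu(\mathcal U))$ observations per treatment. Theorem 4 implies $\mathcal E\ge\Delta^2/(2V)$. By Theorem 2(2), even an oracle cannot improve this coefficient to first order in $K$.

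## 6 Concluding Remarks

When many treatments are compared, a prior study can deliver almost its full value without being trusted. Its ranking shows where additional observations are needed, and those observations amount to about a fraction $(\log K)/K$ of the study.

Three limits should be noted. The budget is exact for expected sample size, while under a hard cap we determine it only up to an additive term of order $a+\nu$. Optimality refers to guarantees stated in terms of the margin, and other designs can do better at particular configurations of means. Finally, we assume a known variance bound and studies with equal precision across treatments. The exact budget for unbalanced studies remains open.

## References

Audibert, J.-Y., S. Bubeck and R. Munos (2010). Best arm identification in multi-armed bandits. *COLT*.

Bechhofer, R. E. (1954). A single-sample multiple decision procedure for ranking means of normal populations with known variances. *Annals of Mathematical Statistics* 25.

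Cheung, W. C. and L. Lyu (2024). Leveraging (biased) information: Multi-armed bandits with offline data. *ICML*.

Cormack, G., C. Clarke and S. Büttcher (2009). Reciprocal rank fusion outperforms Condorcet and individual rank learning methods. *SIGIR*.

Finan, F. and D. Pouzo (2026). Learning about treatment effects with prior studies: A Bayesian model averaging approach. arXiv:2601.09888.

Goldberger, M. (2026). Fundamental limitations of fixed-budget best-arm identification. arXiv:2607.11635.

Hassidim, A., R. Kupfer and Y. Singer (2020). An optimal elimination algorithm for learning a best arm. arXiv:2006.11647.

Imbens, G., C. Qin and S. Wager (2025). Admissibility of completely randomized trials: A large-deviation approach. arXiv:2506.05329.

Kasy, M. and A. Sautmann (2021). Adaptive treatment assignment in experiments for policy choice. *Econometrica* 89.

Kaufmann, E., O. Cappé and A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research* 17.

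Komiyama, J., T. Tsuchiya and J. Honda (2022). Minimax optimal algorithms for fixed-budget best arm identification. *NeurIPS*.

Lalitha, A. and T. Javidi (2016). Reliability of sequential hypothesis testing can be achieved by an almost-fixed-length test. *ISIT*.

*What Does It Cost to Trust a Prediction? An Efficient Frontier for Best-Arm Identification with Advice.* arXiv:2612.46213.

Yang, L., V. Y. F. Tan and W. C. Cheung (2025). Best arm identification with possibly biased offline data. *UAI*; arXiv:2505.23165.

# Supplemental Material

For $x,y\ge0$, let
$$
h(x,y)=\min_{0\le t\le1}\{xt^2+y(1-t)^2\}=\frac{xy}{x+y},\qquad h(0,0)=0.
$$
As a minimum of nondecreasing linear functions, $h$ is nondecreasing, concave, homogeneous of degree one and superadditive.

## A Concentration and Change of Measure

**Lemma A.1.** *Let $(\xi_i)$ be at most $K$ independent variables with variance proxies $1/m_i$. Define*
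$$
\tilde\xi_i=\operatorname{sign}(\xi_i)\big(|\xi_i|-\sqrt{2\log K/m_i}\big)_+,\qquad Q=\sum_im_i\tilde\xi_i^2 .
$$

1. *$\mathbb Ee^{Q/2}\le3$.*
2. *If $t\ge0$, $j\notin I$ and $\tilde\xi_i-\tilde\xi_j\ge t$ for all $i\in I$, then $Q\ge h(m_j,\sum_{i\in I}m_i)\,t^2$.*

*Proof.* Let $Z=\sqrt{m_i}\,|\tilde\xi_i|$ and $c=\sqrt{2\log K}$. For $z\ge0$ we have $\mathbb P(Z>z)\le2e^{-(z+c)^2/2}$. Hence
$$
\mathbb Ee^{Z^2/2}=1+\int_0^\infty ze^{z^2/2}\,\mathbb P(Z>z)\,dz\le1+\frac{2e^{-c^2/2}}{c^2}=1+\frac1{K\log K}.
$$
The $K$th power of this bound is below $2.97$ for $K=2$ and below $e^{1/\log3}<3$ for $K\ge3$. This proves (1).

Part (2) is trivial if $I$ is empty. Otherwise let $m_I=\sum_{i\in I}m_i$. Averaging the inequalities and applying Cauchy–Schwarz gives
$$
t\le\sum_{i\in I}\frac{m_i}{m_I}\tilde\xi_i-\tilde\xi_j\le\sqrt{(1/m_I+1/m_j)\,Q}.\qquad\square
$$

Part (2) holds pointwise, so $I$ may depend on the data. Below, a tilde on an error always denotes this thresholding.

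For the lower bounds we use Lemma 1 of Kaufmann, Cappé and Garivier (2016). For two mutually absolutely continuous bandit models $\mathbb P,\mathbb P'$ and an event $A$ determined at an almost surely finite stopping time, it states that
$$
\sum_i\mathbb E[N(i)]\,\mathrm{KL}_i\ge\mathrm{kl}\big(\mathbb P(A),\mathbb P'(A)\big).
$$
Here $N(i)$ counts the draws from arm $i$, $\mathrm{KL}_i$ is the divergence of its law under $\mathbb P$ from its law under $\mathbb P'$, and $\mathrm{kl}$ is the binary divergence. The right side is at least $\mathbb P(A)\log(1/\mathbb P'(A))-\log2$.

We treat each coordinate of a genuine report as an arm drawn once. Take Gaussian environments $(\theta,\mu)$ and $(\theta',\mu')$ with the same $\mathcal G$ and different best treatments. Suppose that in the first the error probability tends to zero, and that $\mathbb E[N_n(d)]/n\to w_d$ along a subsequence. Let $A$ be the event of choosing the first environment's best treatment. Then the exponent $\mathcal E'$ in the second satisfies
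$$
2\mathcal E'\le\sum_dw_d\big(\theta(d)-\theta'(d)\big)^2+\sum_{s\in\mathcal G}\nu_s\|\mu^s-\mu'^s\|^2.\tag{A.1}
$$

## B Allocation Lemmas

**Lemma B.1.** *Let $p_1\ge\dots\ge p_K>0$.*

1. *$B(p)$ is the minimum of $\sum_{d=0}^Mw_d$ over $w\ge0$ such that $h(w_r,\sum_{d<r}w_d)\ge p_r$ for $r=1,\dots,M$.*
2. *For $p$ as in (3.3), every ordering $\sigma$ and all reports, the allocation (3.4) satisfies*
$$
\sum_dw(d)\le B(p),\qquad\min_dw(d)\ge a,\qquad h(w(\sigma_k),W_{k-1})\ge\pi(\sigma_k)\quad(k\ge1).
$$

*Proof.* (1) For $W>q>0$,
$$
h(F(W,q)-W,W)=W-W^2/F(W,q)=q.\tag{B.1}
$$
So $w_0=B_0$ and $w_r=B_r-B_{r-1}$ is feasible.

Conversely, let $w$ be feasible, with partial sums $S_r=\sum_{d\le r}w_d$. Since $h(x,y)\le(x+y)/4$, we have $S_1\ge4p_1=B_1$. The $r$th constraint is equivalent to $S_r(S_{r-1}-p_r)\ge S_{r-1}^2$, so $S_r\ge F(S_{r-1},p_r)$. The map $F(\cdot,p_r)$ increases on $[2p_r,\infty)$, and $B_{r-1}\ge2p_r$. Induction gives $S_r\ge B_r$.

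(2) Let $f_q(y)=y-qy^2$, so that $1/F(W,q)=f_q(1/W)$. For $0<q\le p_1$, the map $f_q$ is increasing on $[0,1/(2p_1)]$ and sends that interval into itself. It is also decreasing in $q$. Expanding both compositions gives
$$
f_{q'}(f_q(y))-f_q(f_{q'}(y))=-qq'(q-q')y^4 .
$$
Thus applying the larger parameter first gives the smaller result.

Fix a source $s$. The number $1/W_M^s$ results from applying $f_{q_1},\dots,f_{q_M}$ in turn to $1/(2p_1)$, where $q_k=p_{r^s(\sigma_k)}$. Sorting the $q_k$ into decreasing order by adjacent swaps can only lower it. The $q_k$ are $M$ of the $K$ entries of $p$, so the $k$th largest is at most $p_k$. Raising it to $p_k$ can again only lower the result. Hence $W_M^s\le B(p)$ for every $s$, and so $W_M\le B(p)$.

Concavity of $h$, identity (B.1) and convexity of $x\mapsto\max\{a,x\}$ give
$$
h(w(\sigma_k),W_{k-1})\ge\sum_s\frac{\nu_s}{\nu}\max\Big\{a,\ b+\frac{\nu}{r^s(\sigma_k)}\Big\}\ge\pi(\sigma_k).
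$$
Finally, $w(\sigma_0)=2p_1\ge a$, and $w(\sigma_k)\ge a$ for $k\ge1$ because $h(x,y)\le x$. $\square$

**Lemma B.2.** *Let $v_K=B(1,1/2,\dots,1/K)$. Then $T^*(a,a)\le au_K+\nu v_K$, and*
$$
v_K\le\log K+3.8,\qquad v_K\le u_K-K+3.1,\qquad\log K-0.1\le u_K-K\le\log K+1.5 .
$$

*Proof.* Let $w'$ and $w''$ be the minimizers in Lemma B.1(1) for $p_r=1$ and for $p_r=1/r$. By superadditivity of $h$, the vector $aw'+\nu w''$ is feasible for $p_r=a+\nu/r$. This proves the first claim.

We have $u_2=v_2=4$, and for $k\ge2$,
$$
u_{k+1}=u_k+1+\frac1{u_k-1},\qquad v_{k+1}=v_k+\frac1k+\frac1{k^2(v_k-1/k)}.
$$
The first recursion gives $u_k\ge k+2$. Substituting this back gives $u_k\le k+H_k+1/2\le k+\log k+1.5$.

The last term of the second recursion is at most $2/(7k^2)$, and these bounds sum over $k\ge2$ to less than $0.19$. Hence $3\le v_K-H_{K-1}\le3.19$. Since $\log K\le H_{K-1}\le\log K+0.58$, we obtain $\log K+3\le v_K\le\log K+3.8$.

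Let $D_k=v_k-u_k+k$. Then $D_2=2$ and
$$
D_{k+1}-D_k\le\frac{u_k-1-k}{k(u_k-1)}+\frac2{7k^2}\le\frac{H_k-1/2}{k(k+1)}+\frac2{7k^2}.
$$
Exchanging the order of summation gives $\sum_{k\ge1}H_k/(k(k+1))=\sum_{i\ge1}i^{-2}<1.65$. The first terms on the right therefore sum over $k\ge2$ to less than $1.65-3/4=0.9$. So $D_K<3.1$, and $u_K-K=v_K-D_K\ge\log K-0.1$. $\square$

## C Proofs

### C.1 Proof of Proposition 3.1

Fix a treatment with sample size $N=\lceil nT/K\rceil$ and sample mean $X$. Index the diffuse source by $0$, with fixed precision $m_0>0$, and let $m_s=n\nu_s$ for $s\ge1$. The estimator of Finan and Pouzo (2026) is
$$
\hat\theta=X+\sum_{s=0}^L\alpha^s\frac{m_s}{N+m_s}(\zeta^s-X).
$$
The weight $\alpha^s$ is proportional to the normal density at $X$ with mean $\zeta^s$ and variance $1/N+1/m_s$.

Fix $R>0$ and suppose $|X|\le R$. The density for $s=0$ is then bounded below. For $s\ge1$ it follows that
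$$
\alpha^s\le\min\{1,\ C_1\sqrt n\,e^{-C_2n(X-\zeta^s)^2}\},
$$
with positive constants that do not depend on $n$ or the reports. Thus $\alpha^s|\zeta^s-X|\to0$ uniformly. The term $s=0$ is $O(1/n)$. So $|\hat\theta-X|\le\epsilon_n$ for a deterministic sequence $\epsilon_n\to0$.

Suppose all sample means lie in $[-R,R]$. An error then occurs if $X(d^*)<X(d)-2\epsilon_n$ for some $d\ne d^*$. It occurs only if $X(d^*)\le X(d)+2\epsilon_n$ for some $d\ne d^*$. By Gaussian tail asymptotics, both events have exponent $T\Delta^2/(4K)$. For $R$ large, the event that some sample mean leaves $[-R,R]$ has a strictly larger exponent. $\square$

### C.2 Proof of Proposition 3.2

Assume $\tilde\Delta_s>0$, since otherwise the claim is trivial. Apply Lemma A.1 to $\xi=\zeta^s-\mu^s$, with every $m_i$ equal to $m=n\nu_s$. Write $r=r^s(d^*)$.

Each of the $r-1$ treatments $d$ ranked above $d^*$ has $\xi(d)-\xi(d^*)\ge\Delta_s$, and hence $\tilde\xi(d)-\tilde\xi(d^*)\ge\tilde\Delta_s$. By Lemma A.1(2), $Q\ge m(1-1/r)\tilde\Delta_s^2$. With $t_0=\min(t,\tilde\Delta_s)$,
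$$
-\frac{mt^2}{r}\le-mt_0^2+m\Big(1-\frac1r\Big)t_0^2\le-mt_0^2+Q .
$$
Divide by two, exponentiate and apply Lemma A.1(1). $\square$

The ranks $r^s(d^*)$ are independent across genuine studies, and dropping the other sources can only lower $\pi(d^*)$. Consequently, for every $t\ge0$,
$$
\mathbb Ee^{-n\pi(d^*)t^2/2}\le3^{|\mathcal G|}\exp\Big\{-\frac n2\max\Big(at^2,\ bt^2+\sum_{s\in\mathcal G}\nu_s\min(t,\tilde\Delta_s)^2\Big)\Big\}.\tag{C.1}
$$

### C.3 Proof of Theorem 1

**Part 1: budget.** Let $\eta=n^{-1/8}$. Suppose every sample mean in stages 1 and 2 is within $\eta/4$ of its expectation. For $i<k$ we then have $\theta(\sigma_k)\le\theta(\sigma_i)+\eta/2$, and so $X(\sigma_k)\le X(\sigma_i)+\eta$. Thus (3.5) holds.

Since $w(d)\ge a$, stage 3 is reached with probability at most
$$
2Ke^{-n^{1/4}/32}+2Ke^{-an^{3/4}/32}
$$
in every environment. That stage uses $O(n)$ units. By Lemma B.1(2), the first two stages use at most $nT^*+K(\sqrt n+2)$ units. This proves both claims about the sample size.

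**Part 1: error.** Condition on the reports and on stage 1. A wrong choice in stage 2 requires that $d^*=\sigma_k$ for some $k\ge1$ and that the $k$th inequality in (3.5) hold. The left side of that inequality has mean at least $\Delta$. By Lemma B.1(2), after centering it has variance proxy at most
$$
\frac1n\Big(\frac1{w(\sigma_k)}+\frac1{W_{k-1}}\Big)\le\frac1{n\pi(d^*)} .
$$
So this error has probability at most $\exp\{-n\pi(d^*)(\Delta-\eta)_+^2/2\}$.

A wrong choice in stage 3 has probability at most $Me^{-np_1\Delta^2/2}$, and $p_1\ge\pi(d^*)$. Therefore
$$
\mathbb P(\hat d\ne d^*\mid\zeta)\le K\exp\{-n\pi(d^*)(\Delta-\eta)_+^2/2\}.
$$
Apply (C.1) with $t=(\Delta-\eta)_+$ and let $n\to\infty$ to obtain (3.1).

**Part 2.** Take a design with the $(a,b)$ guarantee and budget $T$. Fix $R>1$ and define
$$
x(0)=0,\qquad z(0)=-R^{2M+2},\qquad x(d)=z(d)=-R^{2d}\quad(1\le d\le M).
$$
The reference environment is Gaussian, with $\mathcal G=\mathcal S$, $\theta=x$ and $\mu^s=z$ for all $s$. Treatment $0$ is best, and the error probability tends to zero because $a>0$. Along a subsequence, $\mathbb E[N_n(d)]/n\to w^R_d$ for all $d$, with $\sum_dw^R_d\le T$.

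Fix $r\in\{1,\dots,M\}$ and $t\in[0,1]$, and put $D=R^{2r+1}$. Then $|x(d)|\le D/R$ for $d\le r$. Also $z(0)\le-RD$, and $x(d)\le-RD$ for $d>r$. Define
$$
\theta'(r)=tD,\qquad\theta'(d)=(t-1)D\quad(d<r),\qquad\theta'(d)=x(d)\quad(d>r).
$$
Under $\theta'$, treatment $r$ is best with margin exactly $D$. Moreover,
$$
D^{-2}\sum_dw_d^R\big(x(d)-\theta'(d)\big)^2\le w^R_r\,(t+R^{-1})^2+\sum_{d<r}w^R_d\,(1-t+R^{-1})^2 .\tag{C.2}
$$

We pair $\theta'$ with two choices of source means.

First, keep $\mu'^s=z$. By (A.1) and (3.1), the right side of (C.2) is at least $a$.

Second, let $\mu'^s=z'$ for all $s$, where
$$
z'(r)=(1-1/r)D,\qquad z'(d)=-D/r\quad(1\le d<r),\qquad z'(d)=z(d)\quad\text{otherwise}.
$$
Every source now favors $r$ by at least $D$, so (3.1) gives $2\mathcal E'\ge(b+\nu)D^2$. By (A.1), the right side of (C.2) is at least $b+\nu-\nu D^{-2}\|z-z'\|^2$. As $R\to\infty$,
$$
D^{-2}\|z-z'\|^2\to\Big(1-\frac1r\Big)^2+\frac{r-1}{r^2}=1-\frac1r .
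$$

The vector $w^R$ depends on neither $r$ nor $t$. Let $w$ be a limit point as $R\to\infty$. For all $r$ and $t$, the two bounds give
$$
w_rt^2+\Big(\sum_{d<r}w_d\Big)(1-t)^2\ge\max\{a,\ b+\nu/r\}=p_r .
$$
Minimizing over $t$ shows that $w$ is feasible in Lemma B.1(1). Hence $T\ge\sum_dw_d\ge T^*(a,b)$. $\square$

### C.4 Proof of Theorem 2

(1) Let $a=(T-\nu v_K)/u_K$. By Lemma B.2, $a>0$ and $T^*(a,a)\le T$. Theorem 1 gives a design with budget $T$ and $2\mathcal E/\Delta^2\ge a+\nu(\mathcal U)$. Moreover,
$$
u_K\big(a+\nu(\mathcal U)\big)=T+(u_K-v_K)\,\nu(\mathcal U)-v_K\,\nu(\mathcal S\setminus\mathcal U).
$$
The bounds in Lemma B.2 complete the proof.

(2) Suppose that $\mathcal E\ge A\Delta^2/2$ in all these environments, for some $A>0$. Repeat the argument of Appendix C.3, Part 2, with the same $x$ and $\theta'$. This time take $\mu^s=x$ and $\mu'^s=\theta'$ for $s\in\mathcal U$. The right side of (A.1) becomes
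$$
\sum_d\big(w^R_d+\nu(\mathcal U)\big)\big(x(d)-\theta'(d)\big)^2 .
$$
In the limit, the vector $(w_d+\nu(\mathcal U))_d$ is therefore feasible in Lemma B.1(1) for $p_r=A$. Hence $T+K\nu(\mathcal U)\ge Au_K$.

(3) The upper bound follows from Lemma B.2. For the lower bound, apply part (2) with $\mathcal U=\mathcal S$ to the design of Theorem 1. This gives
$$
T^*(a,a)\ge(a+\nu)u_K-K\nu=Ka+(a+\nu)(u_K-K),
$$
and $u_K-K\ge\log K-0.1$. $\square$

### C.5 Proof of Proposition 3.3

Let all sources be Gaussian with means $z=(1,0,\dots,0)$. The expected sample sizes do not depend on $\theta$. Let $w$ be a limit point of these sizes divided by $n$.

Fix $i\ne0$, $t\in[0,1]$ and $\epsilon>0$. Let $\theta(0)=t$ and $\theta(i)=t+\epsilon$, and let the other entries of $\theta$ be zero. Let $\theta'=z$, so that all sources are unbiased under $\theta'$. Then (A.1) and (3.1) give
$$
w_0(1-t)^2+w_i(t+\epsilon)^2\ge p_1 .
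$$
Letting $\epsilon\to0$ and minimizing over $t$ yields $1/w_0+1/w_i\le1/p_1$. With $\underline w=\min_{i\ne0}w_i$, Cauchy–Schwarz gives
$$
T\ge w_0+M\underline w\ge p_1(w_0+M\underline w)\Big(\frac1{w_0}+\frac1{\underline w}\Big)\ge p_1(1+\sqrt M)^2.\qquad\square
$$

### C.6 Proof of Theorem 3

**Sample size.** Both $j_k$ and $e_k$ are nondecreasing in $k$, with $e_k\ge2$ and $j_2=1$. A treatment that sits out a round has therefore sat out all earlier rounds and is still present. Since $H_j/j$ decreases in $j$, the sequence $\lambda_k$ is nonincreasing in $k$. So the cumulative targets never fall as the rounds proceed.

The treatment eliminated in round $k$ has $\lceil n(\pi(d)+\lambda_k)\rceil$ observations, and the survivor has $\lceil n(\pi(d)+\lambda_2)\rceil$. Since $\sum_d\pi(d)=Ka+\nu H_K$, the total is at most
$$
K+n\Big[Ka+\nu H_K+\lambda_2+\sum_{k=2}^K\lambda_k\Big].
$$
The cap follows from $\lambda_k=a/k+O\big((a+\nu)k^{-5/4}\log k\big)$, where the implied constant is universal.

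**Protection in each round.** Let $I$ be the set of $e=e_k$ treatments compared in round $k$, and put $\omega(d)=\pi(d)+\lambda_k$. We claim that
$$
h\Big(\omega(d),\sum_{i\in I\setminus\{d\}}\omega(i)\Big)\ge\pi(d)\qquad\text{for all }d\in I.\tag{C.3}
$$
Any $j$ of the scores $g(d)$ sum to at most $\nu H_j$, so the $j$th largest is at most $\nu H_j/j$. Thus $g\le\beta_k$ on $I$.

Write $\omega=\omega'+\omega''$, where $\omega'=ae/(e-1)$ and $\omega''=g+c$ with $c=\beta_k/(\sqrt e-1)$. With $\omega'$ in place of $\omega$, the left side of (C.3) equals $a$. With $\omega''$, it equals
$$
\omega''(d)-\frac{\omega''(d)^2}{\sum_{i\in I}\omega''(i)}\ge g(d)+c-\frac{(\beta_k+c)^2}{ec}=g(d).
$$
Superadditivity of $h$ proves (C.3).

**Error.** Condition on the reports and fix $k$. For every $d\in\mathbb D$, whether or not it is still present, let $\xi(d)$ be the mean of its first $\lceil n\omega(d)\rceil$ outcomes minus $\theta(d)$. These sample sizes are nonrandom given the reports, so Lemma A.1 applies.

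If $d^*$ is eliminated in round $k$, then $\xi(d)-\xi(d^*)\ge\Delta$ for every other $d\in I$. By Lemma A.1(2) and (C.3), this forces $Q\ge n\pi(d^*)\tilde\Delta^2$. By Markov's inequality, that event has probability at most $3e^{-n\pi(d^*)\tilde\Delta^2/2}$. Sum over the $K-1$ rounds and apply (C.1). $\square$

### C.7 Proof of Theorem 4

Let $d^*$ be any best treatment. Let $\xi$, $\xi'$ and $\xi^s$ be the errors of the first wave, the second wave and study $s\in\mathcal U$. Let $Q$ be the sum of the corresponding $|\mathcal U|+2$ quantities from Lemma A.1. Integrating out the second wave, then the first wave, and then the reports gives
$$
\mathbb Ee^{Q/2}\le3^{|\mathcal U|+2}.\tag{C.4}
$$
We bound the welfare loss pointwise in terms of $Q$.

**Comparisons in the new data.** Let $J$ be the shortlist and let $j$ maximize $\theta$ on $J$. With superscripts $\pm$ denoting positive and negative parts, put
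$$
Z=\frac1\ell\sum_{i\in J}\tilde\xi(i)^++\tilde\xi'(\hat d)-\tilde\xi'(j).
$$
The second-wave choice gives $\theta(j)-\theta(\hat d)\le\xi'(\hat d)-\xi'(j)$. If $d\in J$, then $\theta(d)\le\theta(j)$. If $d\notin J$, the first wave gives $\theta(d)+\xi(d)\le\theta(j)+\ell^{-1}\sum_{i\in J}\xi(i)$. All thresholds in the two waves are at most $\rho(a)$. In both cases, therefore,
$$
\theta(d)-\theta(\hat d)\le\tilde\xi(d)^-+Z+4\rho(a).\tag{C.5}
$$

**Comparisons in the sources.** Let $r_s=r^s(d^*)$, and let $I_s$ be the set of $r_s-1$ treatments that $s$ ranks above $d^*$. For $s\in\mathcal U$ and $d\in I_s$,
$$
\theta(d^*)-\theta(d)\le\tilde\xi^s(d)-\tilde\xi^s(d^*)+2\rho(\nu_s).\tag{C.6}
$$

**Combining the comparisons.** Put $A=a+\nu(\mathcal U)$ and define
$$
f_s=\frac{\nu_s}{A}\Big(1-\frac\kappa{r_s}\Big)_+\quad(s\in\mathcal U),\qquad f_0=1-\sum_{s\in\mathcal U}f_s .
$$
Then $0<f_0\le w(d^*)/A$. Sums over $s$ below run over those $s\in\mathcal U$ with $f_s>0$, for which $r_s\ge2$.

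Give weight $f_0$ to (C.5) at $d^*$. For each $s$ and each $d\in I_s$, give weight $f_s/(r_s-1)$ to the sum of (C.5) and (C.6). The thresholds from the sources contribute
$$
2\sum_sf_s\rho(\nu_s)\le\frac{2\sqrt{a\,|\mathcal U|\,\nu(\mathcal U)}}{A}\,\rho(a)\le\sqrt{|\mathcal U|}\,\rho(a).
$$
Hence $\theta(d^*)-\theta(\hat d)\le\Lambda+(4+\sqrt{|\mathcal U|})\rho(a)$, where
$$
\Lambda=Z+f_0\,\tilde\xi(d^*)^-+\sum_s\frac{f_s}{r_s-1}\sum_{d\in I_s}\big[\tilde\xi(d)^-+\tilde\xi^s(d)-\tilde\xi^s(d^*)\big].
$$

Because $\tilde\xi^2=(\tilde\xi^+)^2+(\tilde\xi^-)^2$, the positive and negative parts may be treated as separate variables. Cauchy–Schwarz then gives $\Lambda\le\sqrt{V'Q/n}$, with
$$
V'=\frac3{a\ell}+\frac{f_0^2}{w(d^*)}+\frac1a\sum_{d\ne d^*}\Big(\sum_s\frac{f_s\mathbf 1\{d\in I_s\}}{r_s-1}\Big)^2+\sum_s\frac{f_s^2\,r_s}{\nu_s(r_s-1)} .
$$

The second term is at most $f_0/A$. By Cauchy–Schwarz and $\sum_sf_s\le\nu/A$, the third term is at most
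$$
\frac{\nu}{aA}\sum_s\frac{f_s}{r_s-1}=\sum_s\frac{f_s}{A}\cdot\frac{\kappa-1}{r_s-1}.
$$
The fourth term equals
$$
\sum_s\frac{f_s}{A}\cdot\frac{r_s-\kappa}{r_s-1}.
$$
The last three terms of $V'$ therefore sum to at most $(f_0+\sum_sf_s)/A=1/A$, and so $V'\le V$.

Finally, by (C.4) and Markov's inequality, $Q\le2\log(3^{|\mathcal U|+2}/\delta)$ with probability at least $1-\delta$. $\square$
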